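# HOW LONG RANDOM TIE-BREAKING CAN STALL THE SIMPLEX METHOD

Claude

*Autonomous unpublished manuscript*

## SUMMARY

If ties in the ratio test are broken uniformly at random, the simplex method terminates with probability one. We show that it can take exponentially longer than visiting every basis. Suppose there are $n$ variables and $r\ge2$ basic variables are zero, with $n\ge15r$. The worst expected number of consecutive degenerate pivots, over all ways of choosing the entering column, is then $2^{(\Theta(n/r))^r}$. This can be doubly exponential in $n$. The lower bound uses a column rule built for the purpose. For the usual rule of the most negative reduced cost, and each fixed $r\ge2$, we give problems with $r$ equations that take $2^{\Omega(n^{1+1/2+\cdots+1/r})}$ expected pivots. Even with the usual rule, therefore, no bound of the form $2^{\text{polynomial}}$ holds.

---

Dantzig's inductive proof [1] shows that a proper choice among tied rows brings the simplex method to an end, whichever improving columns are chosen. Making that choice takes some bookkeeping: nested artificial constant terms in [1] and [2], or a lexicographic order in [3]. In his book [4, Chapter 6] Dantzig notes that the ties may simply be broken at random, since chance will eventually make the proper choices. We ask how long this takes.

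The familiar lower bounds for pivot rules, such as those of Klee and Minty [5], of Cunningham for degenerate pivots [6], and of Friedmann, Hansen and Zwick for random columns [7], count distinct bases and so stay below $2^n$. The closest result we know of is Morris's [8], that random principal pivoting on a P-matrix complementarity problem of order $n$ can take $((n-1)/2)!$ expected steps. We know of no earlier bound exceeding the number of bases for a terminating form of the simplex method. In the other direction, linearly many degenerate pivots suffice to leave a non-optimal vertex when both column and row are well chosen [9]; see also [10].

Consider the problem

$$\text{minimize } \sum_j c_jx_j \quad\text{subject to}\quad \sum_j a_jx_j=b,\qquad x_j\ge0 .\tag{1}$$

A *column rule* selects a column with reduced cost $\bar c_s<0$, and may use the history of the computation. The pivot row is always drawn uniformly from those attaining the minimum ratio. The *stall* from a feasible basis is the sequence of degenerate pivots made before the method stops or makes a non-degenerate pivot.

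Let $E(r,n)$ be the supremum of the expected length of the stall over all problems with at most $n$ variables, all feasible bases with exactly $r$ zero basic variables, and all column rules.

<u>Theorem 1</u>: For $r\ge2$ and $n\ge15r$,

$$\Big(\frac{n}{28r}\Big)^r\ \le\ \log_2E(r,n)\ \le\ \Big(\frac{6n}{r}\Big)^r .$$

The lower bound holds for a problem with $r+1$ equations, a bounded feasible set and rational entries of $O(r\log n)$ bits, under a column rule that takes polynomial time per pivot.

For $n=56r$ the stall thus lasts at least $2^{2^{n/56}}$ pivots in expectation. The column rule in Theorem 1 is adversarial, and may pass over columns that would end the stall. The second theorem concerns the rule stated in [1].

<u>Theorem 2</u>: Fix $r\ge2$ and put $H_r=1+\frac12+\dots+\frac1r$. There is $\gamma_r>0$ such that for all large $n$ some problem (1), with $r$ equations, $b=0$, at most $n$ variables and input length $O(n^2\log n)$, has a basis with the following property. If a column with the most negative $\bar c_s$ always enters, the expected length of the stall from this basis is at least

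$$2^{\gamma_r\,n^{H_r}} .$$

With two equations the expected length is already $2^{\Omega(n^{3/2})}$, whereas the method of [3] takes $O(n^2)$ pivots. Since $H_r\to\infty$, there is no polynomial $p$ for which $2^{p(\text{input length})}$ bounds the expected length on all problems. We do not settle whether the most negative rule can also be doubly exponential.

Both constructions are described by means of the simplex multipliers. Take $r$ equations with $b=0$, and identify column $j$ with the affine function

$$g_j(y)=a_j\cdot y-c_j,\qquad y\in\mathbb R^r,$$

or with the inequality $g_j(y)\le0$. A basis $B$ determines the point $y(B)$ at which its columns vanish, and $\bar c_j=-g_j(y(B))$. So column $s$ is *eligible* to enter when $y(B)$ violates it. The entries $\bar a_{is}$ of the canonical form are given by the identity

$$g_s(y)=g_s(y(B))+\sum_{i\in B}\bar a_{is}\,g_i(y).\tag{2}$$

We say that $i$ *blocks* $s$ if $\bar a_{is}>0$. All ratios are zero, so the leaving column is drawn uniformly from the blockers.

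<u>Proof of Theorem 1</u>: The upper bound is the argument for termination with probability one, made quantitative. During a stall the positive basic variables stay basic, so at most $M=\binom nr$ bases can occur. The lexicographic rule [3], started afresh at the current basis, selects one of the tied rows at each pivot. It never repeats a basis, whatever columns enter. Each random choice agrees with it with probability at least $1/r$. Hence, at any time, the stall ends within the next $M$ pivots with probability at least $r^{-M}$. This gives $E(r,n)\le Mr^M$, and

$$\log_2E(r,n)\le M(1+\log_2r)\le 2^r(en/r)^r\le(6n/r)^r .$$

For the lower bound we build $r$ equations with $b=0$ and then add the equation $x_0+\sum_jx_j=1$, where $x_0$ is basic and has cost zero. This bounds the feasible set. As long as each entering column has a blocker, it changes neither the reduced costs nor the ties, so we ignore it.

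The negative of each column will also be a column. This lets the column rule overrule an unwanted choice of row, by a device familiar from $L_1$ fitting [11].

<u>Lemma 1</u>: Let $s$ be eligible at $B$ and let $\ell$ block it. Enter $s$. Whenever a column other than $\ell$ leaves, enter its negative, and stop when $\ell$ leaves. Every column so entered is eligible and has a blocker. The final basis is $B-\ell+s$, except that some of the other blockers of $s$ are replaced by their negatives. Each of them is replaced with probability $1/2$.

<u>Proof</u>: Write (2) as $\sum_{j\in\Gamma}\lambda_jg_j\equiv\gamma$, where $\Gamma=B+s$, $\lambda_s=1$ and $\gamma>0$. Suppose the current basis is $\Gamma-j$ with $\lambda_j>0$. Dividing by $\lambda_j$ shows that $j$ is eligible and that its blockers are the members of $\Gamma$ with negative $\lambda$. When a blocker $i\ne\ell$ leaves, replace it in $\Gamma$ by its negative and change the sign of $\lambda_i$. The same situation recurs with one blocker fewer. Thus the blockers leave in uniformly random order until $\ell$ leaves, and each precedes $\ell$ with probability $1/2$. This proves the lemma.

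We next build a counter in the absolute values $u_i=|y_i|$, with $y_0=u_0=1$. It resembles the exponential examples for label-correcting shortest path methods. The point of using absolute values is that the random changes of sign in Lemma 1 will not disturb them. Put

$$K=\Big\lfloor\frac{n-1}{14r}\Big\rfloor\ge\frac n{28r},\qquad \delta_i=(4K)^{-i},\qquad \eta=\frac{\delta_r}2,$$

$$\alpha_{i,t}=1+t\delta_i,\qquad \beta_{i,t}=1+(t+\tfrac12)\delta_i ,$$

and consider the relations

$$\begin{aligned}
D_{i,t}:&\quad u_i=\alpha_{i,t}\,u_{i-1} &&(1\le i\le r,\ 0\le t\le K),\\
C_{i,t}:&\quad u_{i+1}=\beta_{i,t}\,u_{i-1} &&(1\le i<r,\ 0\le t<K),\\
P_t:&\quad u_r=(\alpha_{r,t}-\eta)\,u_{r-1}+2\eta &&(0\le t<K).
\end{aligned}\tag{3}$$

To obtain the columns, replace each $u_k$ by $\pm y_k$ in all ways and subtract either side from the other. A relation $D$ or $C$ gives four columns and a relation $P$ gives eight. The total is $8rK+4r+4K\le14rK\le n-1$.

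Between applications of Lemma 1 the basis will contain, for each $i$, one column from a relation with $u_i$ on its left side. We call it *column $i$*. It has the form $f(y_0,\dots,y_{i-1})-\tau y_i$ with $\tau=\pm1$, so the basis is triangular. Call it *outward* if $\tau y_i>0$ at $y(B)$, and *inward* otherwise. A relation $D$ or $C$ holds at $y(B)$ whenever one of its columns is basic, regardless of signs. We write $\sigma_k$ for the current sign of $y_k$.

Suppose another relation for $u_i$ has a right side whose current value $u'$ exceeds $u_i$. Let $f'$ be that right side with each $u_k$ replaced by $\sigma_ky_k$, and take

$$g_s=f'-\tau y_i .$$

This column is eligible, because $g_s(y(B))\ge u'-u_i>0$. It differs from column $i$ by a function of $y_1,\dots,y_{i-1}$, so column $i$ blocks it with coefficient 1. Apply Lemma 1 with column $i$ as $\ell$. Afterwards $y_1,\dots,y_{i-1}$ are unchanged and $\tau y_i=u'$. Thus the new relation holds and column $i$ is outward. We call this operation *raising $u_i$ to* the new relation.

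When the relations in force are $D_{1,t_1},\dots,D_{r,t_r}$, we call $t_1,\dots,t_r$ the *digits* and put

$$V=\sum_i t_iK^{r-i}.$$

In such a state $1\le u_i\le\exp(K\sum_k\delta_k)\le e^{1/3}<2$. We start with the columns $y_{i-1}-y_i$. All digits are then zero and all columns are outward.

If $t_i=t<K$ and $t_{i+1}=K$, a *carry at $i$* consists of three operations: raise $u_{i+1}$ to $C_{i,t}$, raise $u_i$ to $D_{i,t+1}$, and raise $u_{i+1}$ to $D_{i+1,0}$. These are legitimate because

$$\alpha_{i,t}\,\alpha_{i+1,K}=\alpha_{i,t}(1+\delta_i/4)<\beta_{i,t}<\alpha_{i,t+1}.$$

The carry changes the two digits to $(t+1,0)$ and leaves $V$ unchanged.

The column rule repeats the following *round* until all digits equal $K$, and is arbitrary after that.

(a) As long as $t_r=K$, carry at the largest $i$ with $t_i<K$. Let $t<K$ be the resulting value of $t_r$.

(b) Raise $u_r$ to $P_t$.

(c) If column 1 is now inward and $t_1>0$, enter $\sigma_1y_1-1$.

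(d) Raise $u_r$ to $D_{r,t+1}$.

In (c) the inward column is $\sigma_1y_1-\alpha_{1,t_1}$. So the new column is eligible, and column 1 is its only blocker. The pivot sets $t_1$ to zero and multiplies $y_1,\dots,y_{r-1}$ by a positive factor, so $P_t$ remains true. Steps (b) and (d) are legitimate because

$$\alpha_{r,t}\,u<(\alpha_{r,t}-\eta)u+2\eta<\alpha_{r,t+1}\,u\qquad\text{for }1\le u<2 .$$

We claim that, whatever has happened earlier, a round ends with $t_1=0$ with probability at least $1/2$. At the start of (b) column $r$ is outward, since the preceding operation, if any, raised $u_r$. So column $r$ is $g_\ell=\alpha_{r,t}\sigma_{r-1}y_{r-1}-\tau y_r$, and the entering column is

$$g_s=g_\ell+\eta\,(2-\sigma_{r-1}y_{r-1}).\tag{4}$$

On the set where columns $2,\dots,r-1$ vanish we have $\sigma_{r-1}y_{r-1}=\kappa\sigma_1y_1$ for some $\kappa>0$. If column 1 is outward, it equals $\alpha_{1,t_1}-\sigma_1y_1$, and by (4) its coefficient in (2) is $\eta\kappa>0$. By Lemma 1 it then becomes inward with probability $1/2$. If it is already inward, its coefficient is $-\eta\kappa$ and it stays inward. Step (c) now gives the claim.

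Let $L=K^r$, and let $V^*$ be the value of $V$ when all digits equal $K$. A round increases $V$ by at most one, and $V\le V^*-L$ whenever $t_1=0$. The counter can therefore finish only after $L$ consecutive rounds that all end with $t_1>0$. It follows that it finishes in any given round with probability at most $2^{-L}$. The expected number of rounds is at least

$$\sum_{k=0}^{2^L}(1-k2^{-L})\ge2^{L-1}.$$

Each round contains at least two pivots, all of them degenerate. Hence $E(r,n)\ge2^L$, and $L\ge(n/28r)^r$. Q.E.D.

<u>Proof of Theorem 2</u>: We use nested polyhedra with very flat vertices. Passing from one to the next throws $y(B)$ far away, and the way back is a problem of the same kind in one dimension fewer. Constants may depend on $r$. We write $|y|$ for Euclidean length and $y_J$ for the coordinates of $y$ in a set $J$.

Let $N$ be a large integer and put $S_d=\lfloor N^{1/d}\rfloor$. List the nonempty subsets $J$ of $\{1,\dots,r\}$ in order of size, and give the $k$-th the radius $R_J=(20r)^{-k}$. If $|J|=d$ and $S=S_d$, put

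$$\rho_t=R_J\Big(1-\frac t{2S}\Big),\qquad t=1,\dots,S .$$

The *family* $J$ consists of $S$ *shells* $X(J,t)$, each a set of inequalities. We also write $X(J,t)$ for their solution set.

For $J=\{j\}$ the shell is

$$\pm(e_j+\varepsilon e_k)\cdot y\le\rho_t,\qquad k\equiv t\ (\mathrm{mod}\ r),\quad \varepsilon=\frac1{20rS},\tag{5}$$

where $e_1,\dots,e_r$ are the unit coordinate vectors. For $d\ge2$ it is

$$a\cdot y_J\le\rho_t\qquad\text{for all }a\in U_J .\tag{6}$$

Here $U_J$ is a set of rational unit vectors such that every unit vector of $\mathbb R^J$ lies within $\theta=R_J/(5S)$ of one of them. Projecting a grid stereographically onto each hemisphere gives such a set with $O(S^{d-1})$ members of $O(\log N)$ bits. There are $O(N)$ inequalities in all, and these are our columns.

Order the shells first by $J$ and then by $t$. By Cramer's rule the nonzero values of $|g_j(y(B))|$ lie between $N^{-C}$ and $N^{C}$ for some constant integer $C$. Multiply the columns of the $p$-th shell by $N^{-3Cp}$. This familiar scaling changes no signs in (2). It makes the most negative rule act as follows: *it takes the first shell violated by $y(B)$, and enters an inequality of that shell which is violated the most.* The input length is $O(N^2\log N)$. In what follows we use the unscaled inequalities.

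The origin satisfies every inequality strictly, so (2) at $y=0$ shows that each eligible column has a blocker. The method therefore stops exactly when $y(B)$ lies in all shells.

<u>Lemma 2</u>: Let $A$ be a flat of dimension $d\ge1$ containing a point whose length is at most $R_J$ for every $J$ of size $d$. Then there is a set $J$ of size $d$ such that $A$ projects bijectively onto $\mathbb R^J$ and, with $X_t=X(J,t)\cap A$:

(i) every $y\in A$ with $|y_J|\le2R_J$ has $|y|\le4rR_J<1$, and this includes all points of $X_t$;

(ii) the points of $X_t$ satisfy strictly every inequality in the shells preceding $X(J,t)$.

<u>Proof</u>: Take a matrix whose columns form a basis of the directions of $A$. Let $J$ index a $d\times d$ minor of largest absolute value, and write $R=R_J$. By Cramer's rule, each coordinate of a direction $w$ is a combination of the coordinates of $w_J$ with coefficients in $[-1,1]$. So $|w|\le r|w_J|$, and

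$$|y|\le r|y_J|+(r+1)R\qquad(y\in A).\tag{7}$$

This gives the first part of (i). Now let $y\in X_t$. If $d\ge2$, some $a\in U_J$ has $a\cdot y_J\ge|y_J|/2$, so $|y_J|\le2R$. If $d=1$, then $|y_j|\le R+\varepsilon|y|$, and (7) again gives $|y_j|\le2R$.

An inequality of an earlier family has a normal of length at most 2 and a right side of at least $10rR$. By (i) it holds strictly on $X_t$. Within family $J$, assertion (ii) is clear for $d\ge2$. For $d=1$, changing $k$ in (5) alters the left side on $X_t$ by at most $8\varepsilon rR$, which is less than the gap $R/(2S)$ between successive radii. This proves the lemma.

The last family is $J=\{1,\dots,r\}$. Call a pivot *risky* if the basis contains exactly one column of the last family, that column is a blocker, and the entering column belongs to another family. Put

$$T_1=\Big\lfloor\frac{S_1-1}r\Big\rfloor,\qquad T_d=(S_d-1)\,T_{d-1}.$$

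We prove the following for $d=1,\dots,r$. It holds for every outcome of the random choices.

<u>Inductive Assumption</u>: A stretch of consecutive pivots contains at least $T_d$ risky ones, provided that it satisfies these conditions.

(A) Some $r-d$ columns, called *held*, stay basic throughout. If $d<r$, exactly one of them is in the last family. The flat $A$ on which they vanish satisfies the hypothesis of Lemma 2.

(B) Each of the other $d$ columns of the first basis either belongs to a family of size less than $d$, or has a hyperplane that misses the part of $A$ in the unit ball.

(C) At the end, $y(B)$ lies in all shells of the families of size at most $d$.

Take $J$ from Lemma 2, put $S=S_d$, and cut the stretch off at the first time that $y(B)\in X_S$. Until then, only columns of $X(J,S)$ or of earlier shells enter. Define the *level* of a basis to be the largest $t$ such that it contains a column of $X(J,t)$ which entered during the stretch. The level is 0 if there is no such column.

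By (B) and Lemma 2, the hyperplanes of the initial unheld columns miss every $X_t$. Those of the shells preceding $X(J,t)$ also miss $X_t$. Hence:

$$\text{if } y(B)\in X_t,\text{ each unheld basic column entered from a shell } X(J,t') \text{ with } t'\ge t.\tag{8}$$

For $t\ge1$, a column of $X(J,t+1)$ can enter only when $y(B)\in X_t$. So the level starts at 0, rises by at most one per pivot, and ends at $S$. For $1\le t<S$, let $B_t$ be the *last* basis of level at most $t$. These bases occur in the order of $t$. At $B_t$ a column of $X(J,t+1)$ enters. Thus $y(B_t)\in X_t$, and by (8) all unheld columns of $B_t$ belong to $X(J,t)$.

Suppose first that $d=1$, so that $A$ is a line. When the unheld column belongs to $X(J,t)$ with $t<S$, the point $y(B)$ is an end of the segment $X_t$. By Lemma 2 the first violated shell is $X(J,t+1)$. Starting from $B_1$, therefore, the unheld column runs through the shells $1,2,\dots,S$ in consecutive pivots. Let $p_t$ be its normal in shell $t$, and let $q$ be the normal of the held column of the last family. Write

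$$p_{t+1}=\lambda p_t+\mu q+(\text{a combination of the other held normals}).\tag{9}$$

Here $\lambda>0$, since the unheld column leaves. The pivot is risky if $\mu>0$.

Let $w$ be a direction of $A$. Let $w'$ be orthogonal to the other held normals, with $q\cdot w'=1$. Multiplying (9) by $w$ shows that all $p_t\cdot w$ have the same sign, which we may take to be positive. Multiplying by $w'$ then gives

$$\mu=(p_{t+1}\cdot w)\,(h_{t+1}-h_t),\qquad h_t=\frac{p_t\cdot w'}{p_t\cdot w}.$$

By (5), $h_t$ depends only on $t$ modulo $r$. It is not constant, because the vectors $e_j+\varepsilon e_k$ span $\mathbb R^r$ and $w'$ is not a multiple of $w$. So it increases at least once in any $r$ consecutive steps. This gives $T_1$ risky pivots.

Now let $d\ge2$, and assume the statement for $d-1$. Fix $t<S$ and put $v=y(B_t)$. The entering inequality $a\cdot y_J\le\rho_{t+1}$ has a normal $a$ that maximizes $a\cdot v_J$ over $U_J$. The normal $a'$ of each unheld basic column is also a maximizer, since $a'\cdot v_J=\rho_t$ and $v\in X_t$. All maximizers lie within $\theta$ of $v_J/|v_J|$, so $|a'-a|\le2\theta$.

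Let $A'$ be the part of $A$ where $a\cdot y_J=\rho_{t+1}$. A point of $A'$ on the hyperplane $a'\cdot y_J=\rho_t$ satisfies $(a'-a)\cdot y_J=R_J/(2S)$, and hence

$$|y|\ge\frac{R_J}{4S\theta}>1 .\tag{10}$$

Also, $A'$ contains the point with $y_J=\rho_{t+1}a$. By Lemma 2 its length is at most $4rR_J$, which is less than the radius of every family of size $d-1$.

Consider the pivots from the basis following $B_t$ until $y(B)$ first lies in all shells of the families of size less than $d$. This happens no later than $B_{t+1}$, or than the end of the stretch if $t=S-1$. Only columns of those smaller families enter in the meantime. The new column with normal $a$ therefore cannot leave: the level would fall to $t$ or below, contrary to the choice of $B_t$.

Add this column to the held ones. It belongs to the last family exactly when $d=r$, so (A) holds for $d-1$ with the flat $A'$. Condition (B) follows from (10), and (C) holds by construction. These pivots therefore include $T_{d-1}$ risky ones. The $S-1$ values of $t$ give disjoint sets of pivots, which completes the induction.

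It remains to bring in the random choices. Start from a basis with no column of the last family, for instance one column from each shell $X(\{j\},1)$. Divide the computation into *attempts*, beginning a new one whenever a risky pivot drops the column of the last family. Every attempt then starts from a basis with no column of that family. Such a basis is not final, by Lemma 2, so each attempt contains a pivot.

The final attempt satisfies (A), (B) and (C) with $d=r$ and $A=\mathbb R^r$. It must therefore pass through $T_r$ risky pivots without dropping the column in question. Each risky pivot drops it with probability at least $1/r$, whatever the past. Hence, given all earlier attempts, an attempt is the final one with probability at most

$$(1-1/r)^{T_r}\le e^{-T_r/r}.$$

The expected number of pivots is thus at least $e^{T_r/r}$. Finally, $T_r=\Omega(N^{H_r})$, and we may take $N$ proportional to $n$. Q.E.D.

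It matters in both theorems that only the row is left to chance. By [9, Theorem 1], from any basis of a non-optimal vertex there is a sequence of fewer than $n$ degenerate pivots that ends the stall. If the entering column is also drawn uniformly from the eligible ones, such a sequence is followed with probability at least $n^{-2n}$. The expected length of the stall at such a vertex is then at most $n^{2n+1}$.
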